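# Stacked BART Copula Processes for Distributional Prediction: Two Layers Learn Every Conditional Law with Finite Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian additive regression tree (BART) copula process predicts a response by pushing a Gaussian regression forest through one covariate-free transport map. Existing theory places its posterior near a Kullback–Leibler projection, which is generally not the truth. We show that repeating the construction removes this limitation. One layer cannot approach conditional distribution functions that cross. With two layers and pseudo-responses computed from ranks, the untempered posterior is Hellinger consistent at new covariate values, for every i.i.d. data-generating process in which response and covariates have finite mutual information. The same posterior is minimax up to logarithms when the conditional law is an unknown Hölder family evaluated at a sparse additive index. This requires Hölder exponents of at most one in the covariates and the index, and, on the normal score scale, Gaussian-type tails and smoothness between $1/3$ and the order of the splines used. For infinitely smooth families with such tails, a depth that depends only on the number of parameters gives the rate of mean regression, up to logarithms. Finally, layers can be fitted one at a time if the residual probability integral transforms are rotated at random. With a known continuous margin and exact projections as layers, the expected cubed Kolmogorov errors sum to at most $12/\pi$ times the mutual information.

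**Keywords:** BART, Distributional Regression, Implicit Copula, Posterior Contraction, Transport Map

## 1 Introduction

Bayesian additive regression trees (BART; Chipman et al., 2010) estimate a conditional mean by a sum of small trees. Posteriors of this type adapt to unknown smoothness, sparsity and additive structure (Ročková and Saha, 2019; Ročková and van der Pas, 2020). Distributional regression asks for the whole conditional law of the response. A common route picks a parametric family and models its parameters by forests (Linero, 2025), and it is only as reliable as the choice of family.

Wenkel, Smith and Klein (2026), building on Klein and Smith (2019), avoid that choice. Their BART copula process (CP-BART) has two ingredients. A forest shifts a Gaussian pseudo-response, and a monotone map that does not involve the covariates carries it to the observed scale. For a known margin, they prove that fractional posteriors concentrate, at the observed covariates, around a Kullback–Leibler (KL) projection. This leaves a basic question open. Can covariate-dependent shifts and covariate-free maps recover the conditional distribution itself, and at what statistical cost?

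We show that they can once the two ingredients are used twice. A single increasing function can store many unrelated transformations on disjoint intervals. The first forest moves the response to the interval that holds the right transformation, and the second forest moves the result back. This needs large leaf values, which the leaf variance hyperprior of Wenkel et al. (2026) makes inexpensive.

Theorem 1 shows that two layers give consistency whenever response and covariates have finite mutual information. By Proposition 1, one layer does not. Theorem 2 gives minimax rates, up to logarithms, for an unknown Hölder family with an additive index, under the restrictions on exponents and tails in Assumptions 1 and 2. Theorem 3 treats infinitely smooth families with Gaussian-type tails on some scale, such as the heteroscedastic normal, skew normal and gamma families. A sufficiently deep stack learns these at the rate of mean regression, up to logarithms, without being told the family. All three results concern the untempered posterior, an unknown margin and new covariate values. Theorem 4 shows that the one-layer projection, although wrong, is a weak learner in the spirit of Schapire (1990) that can be boosted to the true law.

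Other priors are known to be near-minimax for conditional densities. These include the tilted soft trees of Li et al. (2023), the mixtures of Norets and Pati (2017) and the splines of Shen and Ghosal (2016); see also Orlandi et al. (2021). Those results allow more smoothness in the covariates than our Theorem 2. However, they assume smoothness on the observed scale, and their rates worsen with the total number of relevant covariates. Rates of our composite form are known for other estimators (Baraud and Birgé, 2014; Schmidt-Hieber, 2020). Our contribution is that forests acting only as shifts attain them for conditional densities, from ranks alone.

The model also has relatives. One layer is a transformation model (Hothorn et al., 2014; Kowal and Wu, 2025), and two layers have the algebraic form of the extended hazard model of Etezadi-Amoli and Ciampi (1987). Deeper stacks resemble coupling flows, whose universality was studied by Teshima et al. (2020) and Koehler et al. (2021). The latter also encode information by separating scales, and obtain approximation in Wasserstein distance.

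Sections 2 and 3 describe the model and its estimation. Section 4 states the theory and Section 5 concludes. Proofs are in the Supplementary Material (SM).

## 2 Proposed Model

We first recall the one-layer model and its limits, and then define the stack, its prior and its predictions.

### 2.1 The BART Copula Process

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. The law $P_X$ of $X$ and the distribution function $F_Y$ of $Y$ are arbitrary.

**Normal Scores:** With $U'$ an independent uniform variable, put
$$Z=\Phi^{-1}\big((1-U')F_Y(Y-)+U'F_Y(Y)\big).$$
Then $Z\sim\mathcal N(0,1)$, and $Z=\Phi^{-1}(F_Y(Y))$ if $F_Y$ is continuous. We assume throughout that the mutual information $I$ of $X$ and $Y$ is finite. Then $Z$ has a conditional density $p_0(z\mid x)$, with distribution function $F_x$, and $I=\mathbb E\log\{p_0(Z\mid X)/\phi(Z)\}$. We measure errors at a new covariate value by
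$$h^2(p_1,p_2)=1-\iint\sqrt{p_1(z\mid x)\,p_2(z\mid x)}\,dz\,P_X(dx).$$

**One Layer:** Given its parameters, CP-BART states that $Z/s-f(X)$ is standard normal and independent of $X$, for a forest $f$ and a scale $s$. A general one-layer model replaces $Z/s$ by $g(Z)$, with $g$ increasing. Define the amount by which two conditional distribution functions cross as
$$\chi(x,x')=\min\Big\{\sup_z(F_x-F_{x'})(z),\ \sup_z(F_{x'}-F_x)(z)\Big\}.$$

**Proposition 1.**

*(i) If $p_0(z\mid x)=s^{-1}\phi(z/s-f(x))$ with $f$ bounded, then $X$ and $Y$ are independent.*

*(ii) Every one-layer density $p_1$ satisfies $h^2(p_1,p_0)\ge\{\mathbb E\chi(X_1,X_2)\}^2/8$.*

Part (i) is a direct consequence of the theorem of Cramér (1936). Part (ii) shows that a more flexible map cannot make one layer consistent in general. The proof is in SM, Section A.

### 2.2 Stacked Copula Process Model

**Layers:** A stack of depth $L$ has parameter $\vartheta=(g_1,f_1,\dots,g_L,f_L)$. Each $g_l$ is an increasing bijection of $\mathbb R$ and each $f_l$ is a sum of $m$ trees. Set
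$$T^{(0)}=z,\qquad T^{(l)}=g_l(T^{(l-1)})-f_l(x),\qquad T_\vartheta(z,x)=T^{(L)}.$$
The model states that $T_\vartheta(Z,X)$ is standard normal and independent of $X$, so that
$$p_\vartheta(z\mid x)=\phi\big(T_\vartheta(z,x)\big)\prod_{l=1}^L g_l'(T^{(l-1)}).\tag{1}$$

**Prior Distributions:** Fix integers $L\ge2$, $m\ge1$, $r\ge2$, and constants $\nu\in(0,1)$, $a_0,b_0>0$. Under the prior $\Pi$, all forests and maps are independent.

Trees follow the Galton–Watson prior of Ročková and Saha (2019). A node at depth $t$ splits with probability $\nu^t$, where the root has depth one. Its rule is $\{x_j<u\}$, with $j$ uniform on $\{1,\dots,p\}$ and $u$ uniform on the multiples of $2^{-\lceil\log_2n\rceil}$ in $(0,1)$. Empty cells are allowed. As in CP-BART, the leaf values of $f_l$ are independent $\mathcal N(0,c_l)$, with $c_l\sim\mathcal{IG}(a_0,b_0)$. Given the trees, we condition this law on all leaf values lying in $[-n^3,n^3]$.

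With $B$ the cardinal B-spline of order $r$, each map has the form
$$g(w)=\int_0^w\exp\Big\{\sum_{|j|\le N}\zeta_jB(Jv-j)\Big\}\,dv.$$
Here $N$ is Poisson with mean one, $J$ is uniform on $\{1,\dots,n\}$, and the $\zeta_j$ are independent and uniform on $[-\log n,\log n]$.

**Remark 1.** Like the theory of Wenkel et al. (2026), we treat (1) as a model for the conditional law of the normal score, to be combined with any margin. Its prior predictive margin is not exactly normal. Calibration of the posterior predictive margin follows from Corollary 1.

### 2.3 Prediction

Let $\Pi_n$ be the posterior defined below and $\widehat F_Y$ the empirical distribution function of the responses. The predictive distribution function is
$$\widehat F(y\mid x)=\int\Phi\Big(T_\vartheta\big(\Phi^{-1}(\widehat F_Y(y)),x\big)\Big)\,\Pi_n(d\vartheta).\tag{2}$$
It is monotone in $y$, so predicted quantiles do not cross.

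## 3 Estimation

The layers can be estimated jointly or one at a time.

### 3.1 Likelihood and Posterior

We remove the margin with the randomized normal scores of Bell and Doksum (1965). Draw $n$ standard normal variables independently of the data, and sort them. Let $\widehat Z_i$ be the one whose rank equals that of $Y_i$, with ties broken by the variables $U_i'$. The posterior is
$$\Pi_n(d\vartheta)\propto\prod_{i=1}^np_\vartheta(\widehat Z_i\mid X_i)\,\Pi(d\vartheta).$$

The Jacobian in (1) does not involve $f_L$. Apart from the truncation, the last forest therefore has the conditional posterior of a Gaussian BART model. The other forests are not conjugate, and can be updated by reversible jump moves as in Linero (2025).

### 3.2 Layerwise Fitting

A simpler idea is to fit CP-BART repeatedly to its own residuals. This can stall immediately, because $\mathbb E(Z\mid X)=0$ in a symmetric pure scale model. Algorithm 1 avoids stalling by rotating the residual probabilities between layers. Its maps are thus monotone on the circle rather than on the line.

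> **Algorithm 1** (Rotate and refit)
>
> 1. Choose a continuous estimate $F_0$ of $F_Y$, and set $U_0(y,x)=F_0(y)$.
> 2. For $l=1,2,\dots$:
>    - Draw $\xi_l$ uniformly on $(0,1)$, independently of everything so far.
>    - Set $Z_l(y,x)=\Phi^{-1}\big((U_{l-1}(y,x)+\xi_l)\bmod1\big)$.
>    - Fit one CP-BART layer to the pseudo-responses $Z_l(Y_i,X_i)$. This gives a positive predictive density $\pi_l(z\mid x)$ with distribution function $\Psi_l(z\mid x)$.
>    - Set $U_l(y,x)=\Psi_l(Z_l(y,x)\mid x)$.
> 3. After $l$ layers, predict with
> $$\widehat P_l(dy\mid x)=F_0(dy)\prod_{j\le l}\frac{\pi_j(Z_j(y,x)\mid x)}{\phi(Z_j(y,x))}.$$

## 4 Theoretical Results

Our main results bound the posterior risk
$$\mathcal R_n=\mathbb E\int h^2(p_\vartheta,p_0)\,\Pi_n(d\vartheta).$$
They rest on an oracle inequality (Lemma 1) and on a construction that stores tables of transformations in a stack (Lemma 2).

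### 4.1 Notation and Assumptions

Let $\ell_n=\lceil\log n\rceil$. For increasing maps $G$ and $T$, write $p_G=\phi(G)G'$ and
$$d_n(G,T)=\sup_{|z|\le\ell_n}\big\{|G-T|+|\log G'-\log T'|\big\}(z).$$
Let $C^\beta$ be the Hölder space with $\lceil\beta\rceil-1$ derivatives. For $D\ge1$, let $\mathcal G_\beta(D)$ consist of the maps with
$$|G(0)|\le D,\qquad|\log G'|\le D,\qquad\|\log G'\|_{C^\beta[-A,A]}\le DA^D\ \text{ for all }A\ge1.$$
The true transformation is $H_x=\Phi^{-1}\circ F_x$, so that $p_0(\cdot\mid x)=p_{H_x}$.

For an ensemble of trees $\mathcal E$, let $K(\mathcal E)$ be the sum of the depths of all its nodes. The size $K(\vartheta)$ of a stack is the sum over its layers of $K(\mathcal E_l)+2N_l+1$.

For rates, the covariates act through an unknown index.

**Assumption 1.** The index is $\theta(x)=\sum_{j=1}^m\theta_j(x)\in\mathbb R^k$. Each $\theta_j$ depends on at most $q\ge1$ covariates and has $C^\alpha$ norm at most $D$, where $0<\alpha\le1$.

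The index is the parameter of an unknown family, which satisfies one of two conditions.

**Assumption 2.** $H_x=G_{\theta(x)}$, where for all $\theta,\theta'\in\mathbb R^k$,
$$G_\theta\in\mathcal G_\beta(D),\qquad h(p_{G_\theta},p_{G_{\theta'}})\le D|\theta-\theta'|^\gamma.$$
Here $0<\gamma\le1$ and $1/3\le\beta\le r$.

Call a family of log-densities $\lambda(\theta,w)$ *regular* if it is infinitely differentiable on $\mathbb R^k\times\mathbb R$ and the following hold uniformly on compact sets of $\theta$:

- every partial derivative of $\lambda$ is bounded by a polynomial in $|w|$;
- $-\partial_w\lambda/w$ lies between two positive constants for large $|w|$.

**Assumption 3.** For some strictly increasing function $t$ and some regular family $\lambda$, the log-density of $t(Y)$ given $X=x$ is $\lambda(\theta(x),\cdot)$.

With log links for positive parameters, the normal and skew normal location-scale families are regular. The gamma family is regular on the scale $t(y)=\Phi^{-1}(1-e^{-y})$. There $-\partial_w\lambda/w$ tends to the shape as $w\to-\infty$ and to the rate as $w\to\infty$. The procedure uses neither $t$ nor $\lambda$.

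### 4.2 An oracle inequality and an approximation lemma

**Lemma 1.** *There is a constant $C$, depending only on $(L,m,r,\nu,a_0,b_0)$, with the following property. For all $n\ge\max(3,p)$, all laws with $I<\infty$ and all $\vartheta^*$ in the support of $\Pi$,*
$$\mathcal R_n\le C\Big\{h^2(p_{\vartheta^*},p_0)+\Delta_n(\vartheta^*)+\frac{K(\vartheta^*)\log n}{n}+n^{-3/4}\Big\},$$
*where $\Delta_n(\vartheta^*)=\mathbb E\log\{p_0(Z_1\mid X_1)/p_{\vartheta^*}(\widehat Z_1\mid X_1)\}$ and $Z_1$ is the normal score of $Y_1$.*

The term $\Delta_n$ accounts for both misspecification and the unknown margin. The proof in SM, Section B uses a prior summability argument of the kind developed by Zhang (2006).

**Lemma 2.** *Fix $\bar L\le L-1$, $\beta\le r$, $D$ and $\delta_0>0$, and suppose that $\bar L=1$ or $\beta\ge1$. Let $\iota_1,\dots,\iota_{\bar L}$ be forests on a common ensemble $\mathcal E$ in the support of the tree prior, with leaf values in $\{0,\dots,P\}$, where $1\le P\le n$. For arbitrary maps $G_{l,i}\in\mathcal G_\beta(D)$, put*
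$$\bar G_x=G_{\bar L,\iota_{\bar L}(x)}\circ\cdots\circ G_{1,\iota_1(x)}.$$
*For all large $n$ and all integers $J\in[n^{\delta_0},n]$, there is a $\vartheta^*$ in the support of $\Pi$ with*
$$K(\vartheta^*)\le C\{K(\mathcal E)+\ell_n^2PJ\},\qquad\sup_xd_n\big(\bar G_x,T_{\vartheta^*}(\cdot,x)\big)\le\ell_n^CJ^{-\beta}.$$

Each layer after the first can thus apply a transformation that a forest selects from an arbitrary table. The proof is in SM, Section C.

### 4.3 Contraction at the true conditional distribution

**Theorem 1.** *Let $L\ge2$. For every fixed law of $(X,Y)$ with $I<\infty$, we have $\mathcal R_n\to0$.*

No smoothness, moment or design condition is needed, and $Y$ may be continuous, discrete or mixed. By Proposition 1, two is the smallest depth with this property.

**Theorem 2.** *Let $L\ge2$ and $p\le n$, and put*
$$\kappa=\max\Big\{\frac k\gamma+\frac1\beta,\ \frac q{\alpha\gamma}\Big\},\qquad\varepsilon_n=n^{-1/(2+\kappa)}.$$

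*(i) Under Assumptions 1 and 2, $\mathcal R_n\le(\log n)^C\varepsilon_n^2$ for all large $n$, uniformly over the laws satisfying these assumptions.*

*(ii) Suppose that $\max(k,q)\le p$, $k\le mq$ and $D$ is large enough. Then every estimator $\widehat p$ has $\sup\mathbb E\,h^2(\widehat p,p_0)\ge c\,\varepsilon_n^2$ over this class, for some $c>0$ and all large $n$. This holds even if $F_Y$ and $P_X$ are known.*

The prior does not depend on $\alpha,\beta,\gamma,k,q$ or the relevant covariates. If the index simply lists $q_0$ relevant covariates, then $\kappa=q_0/\gamma+1/\beta$, the anisotropic exponent for conditional density estimation. For a general additive index, the interaction order $q$ and the dimension $k$ enter in place of the number of relevant covariates.

The term $k/\gamma+1/\beta$ is the cost of learning the family. Further layers remove it when the family is smooth.

**Theorem 3.** *There is an $L_0(k)$, depending only on $k$, with the following property. If $L\ge L_0(k)$, $p\le n$, and Assumptions 1 and 3 hold, then for all large $n$,*
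$$\mathcal R_n\le(\log n)^C\,n^{-2\alpha/(2\alpha+q)}.$$
*For $p\ge q$ and $D$ large enough, there is a regular family for which no estimator has a smaller power of $n$ in its worst-case risk, even if the family and the margin are known.*

With $q$ in place of the number of active covariates, this is the power of $n$ that Wenkel et al. (2026) obtain for their projection. Here it holds for the true conditional density. The proof gives the very crude value $L_0(k)=\lceil e^{12k}\rceil$. If $k+1/r\le q/\alpha$, two layers already attain this rate, by Theorem 2 and Lemma D.2. Theorems 1–3 are proved in SM, Section E.

The bounds carry over to the observed scale.

**Corollary 1.** *For any margin, the prediction (2) satisfies*
$$\mathbb E\sup_y\int\big|\widehat F(y\mid x)-\Pr(Y\le y\mid X=x)\big|\,P_X(dx)\le\sqrt{2\mathcal R_n}+2n^{-1/2}.$$

### 4.4 Convergence of layerwise fitting

Let $\mathbb E'$ average over a new observation $(X,Y)$, with the fitted layers held fixed, and here write $Z_l=Z_l(Y,X)$. The excess log-score of layer $l$ over the one-layer KL projection is
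$$\varrho_l=\sup_{f,\ 0<s\le1}\mathbb E'\log\frac{s^{-1}\phi(Z_l/s-f(X))}{\pi_l(Z_l\mid X)},$$
where $f$ ranges over $L^2(P_X)$. Let
$$V_l(x)=\sup_{\text{intervals }A}\big|\widehat P_l(A\mid x)-\Pr(Y\in A\mid X=x)\big|,$$
which dominates the Kolmogorov distance.

**Theorem 4.** *However the layers of Algorithm 1 are fitted, for every $M\ge1$,*
$$\sum_{l=0}^{M-1}\mathbb E\,V_l(X)^3\le\frac{12}\pi\Big\{I+\mathbb E\,\mathrm{KL}(F_Y\|F_0)+\sum_{l=1}^M\mathbb E\varrho_l\Big\},$$
*provided the expectations on the right are finite. In particular, if $F_0=F_Y$ is continuous and each layer is the exact projection, then $\sum_{l\ge0}\mathbb E\,V_l(X)^3\le12I/\pi$ and $V_l(X)\to0$ almost surely.*

Accuracy for the misspecified projections therefore turns into accuracy for the true distribution. The proof in SM, Section F follows the entropy bookkeeping of projection pursuit and iterative Gaussianization (Huber, 1985; Chen and Gopinath, 2000; Laparra et al., 2011), which Awaya and Ma (2024) use for tree boosting. The additional step is that a random rotation makes every conditional miscalibration visible to a mean regression.

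## 5 Discussion

The two ingredients of a BART copula process suffice for nonparametric distributional regression. Two layers are necessary and sufficient for consistency at all laws with finite mutual information, and they are near-minimax under Assumptions 1 and 2. For regular families, a deeper stack makes the choice of family unnecessary at a logarithmic cost in rate.

The results have limits. The prior depends on $n$, the powers of $\log n$ are not tracked, and the individual layers are not identified. We report no experiments and prove no mixing bound for the joint posterior, which is likely to be multimodal. Algorithm 1 needs only one-layer fits, but we do not bound its terms $\varrho_l$ for BART, so Theorem 4 does not give a rate in $n$.

Two questions remain for future work. One is the smallest depth for which Theorem 3 holds. The other is whether Algorithm 1 with exact projections also converges in KL divergence.

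## References

Awaya, N. and Ma, L. (2024). Unsupervised tree boosting for learning probability distributions. *J. Mach. Learn. Res.* 25.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 285–314.

Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics. *Ann. Math. Statist.* 36, 203–214.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Chen, S. S. and Gopinath, R. A. (2000). Gaussianization. *NIPS* 13.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4, 266–298.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

de Dinechin, F. and Tisserand, A. (2005). Multipartite table methods. *IEEE Trans. Comput.* 54, 319–330.

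DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Etezadi-Amoli, J. and Ciampi, A. (1987). Extended hazard regression for censored survival data with covariates. *Biometrics* 43, 181–192.

Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.* 8, 158–177.

Hothorn, T., Kneib, T. and Bühlmann, P. (2014). Conditional transformation models. *J. R. Stat. Soc. B* 76, 3–27.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.* 13, 435–475.

Klein, N. and Smith, M. S. (2019). Implicit copulas from Bayesian regularized regression smoothers. *Bayesian Anal.* 14, 1143–1171.

Koehler, F., Mehta, V. and Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML* 38.

Kowal, D. R. and Wu, B. (2025). Monte Carlo inference for semiparametric Bayesian regression. *J. Amer. Statist. Assoc.* 120.

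Laparra, V., Camps-Valls, G. and Malo, J. (2011). Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Netw.* 22, 537–549.

Li, Y., Linero, A. R. and Murray, J. (2023). Adaptive conditional distribution estimation with Bayesian decision tree ensembles. *J. Amer. Statist. Assoc.* 118, 2129–2142.

Linero, A. R. (2025). Generalized Bayesian additive regression trees models: beyond conditional conjugacy. *J. Amer. Statist. Assoc.* 120.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33, 980–1012.

Orlandi, V., Murray, J., Linero, A. and Volfovsky, A. (2021). Density regression with Bayesian additive regression trees. arXiv:2112.12259.

Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS* 22.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48, 2108–2131.

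Schapire, R. E. (1990). The strength of weak learnability. *Mach. Learn.* 5, 197–227.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 1875–1897.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22, 396–420.

Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS* 33.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wenkel, J. M., Smith, M. S. and Klein, N. (2026). Bayesian additive regression tree copula processes for scalable distributional prediction. arXiv:2601.04913.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2180–2210.

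# Supplementary Material

Positive constants $c,C$ do not depend on $n$ and may change from line to line. In Sections C–E, $n$ is sufficiently large. We write $p_*=p_{\vartheta^*}$.

## A Proofs of Proposition 1 and Corollary 1

**Proposition 1(i).** The normal variable $Z/s$ is the sum of $f(X)$ and an independent standard normal variable. Cramér's theorem states that independent summands of a normal variable are normal or constant. Since $f(X)$ is bounded, it is constant. Hence $Z$, and with it $Y=F_Y^{-1}(\Phi(Z))$, is independent of $X$.

**Proposition 1(ii).** Let $e(x)$ be the Kolmogorov distance between the model and the truth at $x$. The model's distribution functions at $x$ and $x'$ are ordered, so $\chi(x,x')\le e(x)+e(x')$. Total variation is at most $\sqrt2$ times Hellinger distance. Therefore $\mathbb E\chi(X_1,X_2)\le2\mathbb Ee(X)\le2\sqrt2\,h(p_1,p_0)$. ∎

**Corollary 1.** Put $C_x=F_x\circ\Phi^{-1}$, so that $\Pr(Y\le y\mid X=x)=C_x(F_Y(y))$. Replacing $\widehat F(y\mid x)$ by $C_x(\widehat F_Y(y))$ costs at most $\sqrt2\int h(p_\vartheta,p_0)\,d\Pi_n$ in $L^1(P_X)$. Each $C_x$ is monotone and $\int C_x(u)P_X(dx)=u$. Hence
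$$\int|C_x(\widehat F_Y(y))-C_x(F_Y(y))|\,P_X(dx)=|\widehat F_Y(y)-F_Y(y)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected supremum of the right side by $2n^{-1/2}$. ∎

## B Proof of Lemma 1

**Step 1: Discretization.** On the support of $\Pi$ we have $g_l(0)=0$, $1/n\le g_l'\le n$ and $|f_l|\le mn^3$. Also $\log g_l'$ is Lipschitz with constant $2n\log n$. It follows that
$$|T^{(l)}|\le n^C(1+|z|),\qquad|z|\le n^C(1+|T_\vartheta|),\qquad|\log p_\vartheta(z\mid x)|\le n^C(1+z^2).\tag{B.1}$$

Let $\vartheta$ and $\bar\vartheta$ share their trees, split rules and integers $N_l,J_l$. Suppose that their leaf values and spline coefficients differ by at most $\eta$. Then $|\log g_l'-\log\bar g_l'|\le\eta$ and $|g_l(w)-\bar g_l(w)|\le n\eta|w|$, so
$$|T^{(l)}-\bar T^{(l)}|\le n|T^{(l-1)}-\bar T^{(l-1)}|+n\eta|T^{(l-1)}|+m\eta.$$
Induction and (1) give $|\log p_\vartheta-\log p_{\bar\vartheta}|\le n^C\eta(1+z^2)$. By (B.1), the second moment of $p_\vartheta(\cdot\mid x)$ is at most $n^C$. Since $h^2\le\mathrm{KL}$, we can fix $\eta=n^{-C_1}$ such that
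$$|\log p_\vartheta-\log p_{\bar\vartheta}|\le(1+z^2)/n,\qquad h^2(p_\vartheta,p_{\bar\vartheta})\le1/n.\tag{B.2}$$
Partition the support into cells $\mathcal B_j$, each of which fixes the discrete parameters and confines the real ones to a cube of side $\eta$. Choose $\vartheta_j\in\mathcal B_j$.

**Step 2: Summability.** A *shape* $\tau$ specifies the trees without their split rules, together with the $N_l$. Let $|\tau|$ be its number of real parameters. As $p\le n$, a shape contains at most $n^{C_2|\tau|}$ cells. For $\rho\in[1/2,1)$, Hölder's inequality gives
$$\sum_j\Pi(\mathcal B_j)^\rho\le\sum_\tau\Pi(\tau)^{1/2}\,n^{C_2(1-\rho)|\tau|}.$$

There are at most $4^i$ binary trees with $i$ internal nodes. The $j$th internal node in breadth-first order has depth at least $\log_2j$, so each such tree has probability at most $(i!)^{-\log_2(1/\nu)}$. Also $\Pr(N_l=i)\le1/i!$.

Put $y=4n^{2C_2(1-\rho)}$ and $c_1=\frac12\min\{1,\log_2(1/\nu)\}$. The sum over shapes factorizes into $L(m+1)$ series, each at most
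$$y\sum_{i\ge0}\frac{y^i}{(i!)^{c_1}}=y\sum_{i\ge0}2^{-i}\Big\{\frac{(2y)^{i/c_1}}{i!}\Big\}^{c_1}\le2y\exp\{c_1(2y)^{1/c_1}\}.$$
Fix $\rho$ with $2C_2(1-\rho)/c_1\le1/4$. Then
$$\log\sum_j\Pi(\mathcal B_j)^\rho\le Cn^{1/4}.\tag{B.3}$$

**Step 3: Prior mass.** We may assume $K(\vartheta^*)\le n$, since $h^2\le1$. Let $\mathcal B_*$ contain the parameters that have the same discrete part as $\vartheta^*$ and real coordinates within $\eta$ of it.

An internal node at depth $t$ contributes a factor of at least $\nu^t/(2n^2)$ to the prior probability, and a leaf at least $1-\nu$. A pair $(N_l,J_l)$ contributes at least $e^{-1}n^{-N_l-1}$. The event $c_l\in[n^6,2n^6]$ has probability at least $n^{-C}$. On this event each leaf density is at least $n^{-C}$ on $[-n^3,n^3]$, and the conditioning only increases these probabilities. Each spline coefficient has density $1/(2\log n)$. Therefore
$$-\log\Pi(\mathcal B_*)\le CK(\vartheta^*)\log n.\tag{B.4}$$

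**Step 4: Ranks.** Let $\mathbb P$ be the law of $(X_i,\widehat Z_i)_{i\le n}$. Let $\mathbb P_*$ and $\mathbb Q$ be the $n$-fold products of $P_X(dx)p_*(z\mid x)dz$ and $P_X(dx)\phi(z)dz$.

The ranks used in Section 3.1 are almost surely those of the normal scores $Z_i$. Replacing order statistics by fresh ones is a Markov kernel that sends the law of $(X_i,Z_i)_{i\le n}$ to $\mathbb P$. It leaves $\mathbb Q$ invariant, because ranks, order statistics and covariates are independent under $\mathbb Q$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le nI$. Both $Z_1$ and $\widehat Z_1$ are standard normal, so exchangeability yields
$$\mathrm{KL}(\mathbb P\|\mathbb P_*)\le nI+n\,\mathbb E\log\frac{\phi(\widehat Z_1)}{p_*(\widehat Z_1\mid X_1)}=n\Delta_n(\vartheta^*).\tag{B.5}$$

**Step 5: Conclusion.** Put $h_j=h(p_{\vartheta_j},p_*)$ and
$$\Lambda_j=\prod_i\frac{p_{\vartheta_j}}{p_*}(\widehat Z_i\mid X_i),\qquad S=\frac1n\sum_i(1+\widehat Z_i^2),\qquad\Sigma=\sum_j\Pi(\mathcal B_j)\Lambda_je^{(1-\rho)nh_j^2}.$$
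By (B.2), $\Pi_n(\mathcal B_j)\le e^{2S}\Pi(\mathcal B_j)\Lambda_j/\Pi(\mathcal B_*)$. Jensen's inequality gives
$$(1-\rho)n\sum_j\Pi_n(\mathcal B_j)h_j^2\le2S-\log\Pi(\mathcal B_*)+\log\Sigma.\tag{B.6}$$
Hölder's inequality gives $\mathbb E_{\mathbb P_*}\Lambda_j^\rho\le(1-h_j^2)^{2(1-\rho)n}$. By subadditivity of $u\mapsto u^\rho$, it follows that $\mathbb E_{\mathbb P_*}\Sigma^\rho\le\sum_j\Pi(\mathcal B_j)^\rho$. The variational inequality for KL divergence, with (B.3) and (B.5), now gives
$$\rho\,\mathbb E\log\Sigma\le\mathrm{KL}(\mathbb P\|\mathbb P_*)+\log\mathbb E_{\mathbb P_*}\Sigma^\rho\le n\Delta_n(\vartheta^*)+Cn^{1/4}.$$
Take expectations in (B.6), using $\mathbb ES=2$ and (B.4). The lemma follows because $h^2(p_\vartheta,p_0)\le3\{1/n+h_j^2+h^2(p_*,p_0)\}$ on $\mathcal B_j$. ∎

## C Proof of Lemma 2

We use spline quasi-interpolation (DeVore and Lorentz, 1993, Chapters 5 and 7). For $\beta\le r$ and a bounded function $u$, there are coefficients with $|\zeta_j|\le C\|u\|_\infty$ and
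$$\sup_{|w|\le A}\Big|u(w)-\sum_j\zeta_jB(Jw-j)\Big|\le CJ^{-\beta}\|u\|_{C^\beta[-A-r,A+r]}.$$
Take $A=\ell_n^2$ and $u=\log G_{l,i}'$. Define $\widetilde G_{l,i}$ on $[-A,A]$ by using this spline as its log-derivative and setting $\widetilde G_{l,i}(0)=G_{l,i}(0)$. Then
$$|\widetilde G_{l,i}-G_{l,i}|+|\log\widetilde G_{l,i}'-\log G_{l,i}'|\le\ell_n^CJ^{-\beta}\le1\quad\text{on }[-A,A].\tag{C.1}$$

**Storing a table.** Let $W=2A+4r$. We construct $g_{l+1}$ such that
$$g_{l+1}(w+Wi)=\widetilde G_{l,i}(w)+A^2i-G_{l,0}(0),\qquad|w|\le A,\quad0\le i\le mP.\tag{C.2}$$
The intervals $[Wi-A,Wi+A]$ are separated by gaps of length $4r$. Each B-spline has support of length at most $r$, so it meets at most one of these intervals. Give the B-splines that meet interval $i$ the translated coefficients of $\log\widetilde G_{l,i}'$. This is possible because $JWi$ is an integer. Give all remaining B-splines inside gap $i$ a common coefficient $t_i\in[0,\log n]$, and set all other coefficients to zero.

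The derivatives in (C.2) now agree, and so do the values for $i=0$. It remains to make the increment of $g_{l+1}$ over gap $i$ equal to
$$A^2+\widetilde G_{l,i+1}(-A)-\widetilde G_{l,i}(A)=A^2+O(A).$$
This increment depends continuously on $t_i$ and on no other gap coefficient. It is bounded by a constant at $t_i=0$. At $t_i=\log n$ it is at least $2rn$, since $g_{l+1}'=n$ on the middle half of the gap. The intermediate value theorem supplies $t_i$. The resulting map has $N\le C\ell_n^2PJ$.

**Selecting an entry.** Let $g_1$ be the identity and $\iota_{\bar L+1}=0$. Put
$$f_1=-W\iota_1,\qquad f_{l+1}=A^2\iota_l-G_{l,0}(0)-W\iota_{l+1}\quad(l\le\bar L).$$
These are forests on $\mathcal E$, with leaf values bounded by $\ell_n^CP\le n^3$. Any further layers have identity maps and zero forests. This gives the bound on $K(\vartheta^*)$.

For $|z|\le\ell_n$, set $w_0=\tilde w_0=z$, $w_l=G_{l,\iota_l(x)}(w_{l-1})$ and $\tilde w_l=\widetilde G_{l,\iota_l(x)}(\tilde w_{l-1})$. All these values are $O(\ell_n)$, so they lie in $[-A,A]$. Induction with (C.2) gives $T^{(l+1)}=\tilde w_l+W\iota_{l+1}(x)$, and hence $T_{\vartheta^*}=\tilde w_{\bar L}$.

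By (C.1), $|w_l-\tilde w_l|\le e^D|w_{l-1}-\tilde w_{l-1}|+\ell_n^CJ^{-\beta}$. This bounds the error in the values. The error in the log-derivatives is at most
$$\sum_l\big|\log G_{l,\iota_l(x)}'(w_{l-1})-\log\widetilde G_{l,\iota_l(x)}'(\tilde w_{l-1})\big|.$$
The first term is bounded by (C.1). If there are further terms, then $\beta\ge1$ and each $\log G_{l,i}'$ is $\ell_n^C$-Lipschitz on $[-A,A]$. They are therefore also at most $\ell_n^CJ^{-\beta}$. ∎

## D Two Auxiliary Lemmas

The empirical measure of $n$ standard normal variables has expected squared 2-Wasserstein distance at most $C(\log\log n)/n$ from $\mathcal N(0,1)$ (Bobkov and Ledoux, 2019, Corollary 6.14). The average $n^{-1}\sum_i(Z_i-\widehat Z_i)^2$ is the squared 2-Wasserstein distance between two such empirical measures. Hence
$$\mathbb E(Z_1-\widehat Z_1)^2\le C\ell_n/n.\tag{D.1}$$

**Lemma D.1.** *Suppose that $|\bar G_x(0)|\le D$, $|\log\bar G_x'|\le D$ and $d_n(\bar G_x,T_{\vartheta^*}(\cdot,x))\le\delta\le1$ for all $x$, where $\vartheta^*$ is in the support of $\Pi$. Let $\bar p(\cdot\mid x)=p_{\bar G_x}$.*

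*(a) We have $h^2(\bar p,p_*)\le C(\ell_n^2\delta^2+1/n)$ and $\mathbb E\log(\bar p/p_*)(\widehat Z_1\mid X_1)\le C(\ell_n\delta+1/n)$.*

*(b) If also $H_x\in\mathcal G_\beta(D)$ for all $x$, then $\Delta_n(\vartheta^*)\le\ell_n^C\{h^2(p_0,p_*)+n^{-(\beta\wedge1)}\}$.*

*Proof.* We use two elementary inequalities for $a,b>0$:
$$(\sqrt a-\sqrt b)^2\le(a+b)\log^2(a/b),\tag{D.2}$$
$$a\log(a/b)-a+b\le C\{1+\log_+(a/b)\}(\sqrt a-\sqrt b)^2.\tag{D.3}$$

(a) For $|z|\le\ell_n$ we have $|\log(\bar p/p_*)|\le C\ell_n\delta$ and $|\log p_*|\le C\ell_n^2$. Outside this interval both densities have mass at most $2\Phi(D+1-e^{-D}\ell_n)\le C/n$. The first claim follows from (D.2). For the second, use (B.1) on $\{|\widehat Z_1|>\ell_n\}$, an event whose probability is smaller than any power of $n$.

(b) Let $\mu$ be the product of $P_X$ and the law of $(Z_1,\widehat Z_1)$. As functions of $(x,z,\hat z)$, define
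$$a=\frac{p_0(z\mid x)}{\phi(z)},\qquad a'=\frac{p_0(\hat z\mid x)}{\phi(\hat z)},\qquad b=\frac{p_*(\hat z\mid x)}{\phi(\hat z)}.$$
All three are probability densities with respect to $\mu$, and $\int a\,dP_X=\int a'\,dP_X=1$ almost everywhere. Given $Z_1$, the variables $X_1$ and $\widehat Z_1$ are independent. Thus $a$ is the density of $(X_1,Z_1,\widehat Z_1)$, and $\Delta_n=\int a\log(a/b)\,d\mu$.

On $\mathcal A=\{|z|,|\hat z|\le\ell_n\}$ we have $\log(a/b)\le C\ell_n^2$. Off $\mathcal A$, (B.1) gives
$$(\sqrt a-\sqrt b)^2\log_+(a/b)\le a\,n^C(1+z^2+\hat z^2),$$
whose integral over $\mathcal A^c$ is $O(1/n)$. By (D.3),
$$\Delta_n\le C\ell_n^2\int(\sqrt a-\sqrt b)^2d\mu+C/n.$$
Now $\int(\sqrt{a'}-\sqrt b)^2d\mu=2h^2(p_0,p_*)$. Since $\log a=\log H_x'(z)+\{z^2-H_x(z)^2\}/2$, we have $|\log(a/a')|\le\ell_n^C|z-\hat z|^{\beta\wedge1}$ on $\mathcal A$. Therefore (D.2), (D.1) and Jensen's inequality give
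$$\int(\sqrt a-\sqrt{a'})^2d\mu\le\ell_n^C\,\mathbb E|Z_1-\widehat Z_1|^{2(\beta\wedge1)}+2\mu(\mathcal A^c)\le\ell_n^Cn^{-(\beta\wedge1)}.$$
The triangle inequality completes the proof. ∎

Let $\mathcal S$ be the class of infinitely differentiable families $G(v,z)$, with $v$ a Euclidean parameter, that have two properties uniformly on compact sets of $v$. First, $\log\partial_zG$ is bounded. Second, every partial derivative is bounded by a polynomial in $|z|$.

By the chain rule and the inverse function theorem, $\mathcal S$ is closed under composition and inversion in $z$, and under affine substitutions in $v$. For each $\beta$ and each compact set of $v$, the maps $G(v,\cdot)$ lie in some $\mathcal G_\beta(D')$.

**Lemma D.2.** *If $F_\theta$ is the distribution function of a regular family, then $\Phi^{-1}\circ F_\theta\in\mathcal S$. Under Assumptions 1 and 3, $H_x=G(\theta(x),\cdot)$ for some $G\in\mathcal S$, and Assumption 2 holds with $\gamma=1$, $\beta=r$ and a larger $D$.*

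*Proof.* Write $G^\circ=\Phi^{-1}\circ F_\theta$. For large negative $w$ and $u\ge0$, regularity gives
$$-C(u|w|+u^2)\le\lambda(\theta,w-u)-\lambda(\theta,w)\le-cu|w|.$$
Thus $F_\theta\asymp e^\lambda/|w|$ and $-\log F_\theta\asymp w^2$, so $|G^\circ|\asymp|w|$. Mills' ratio gives $\phi(G^\circ)\asymp|G^\circ|F_\theta\asymp e^\lambda$, which means $\partial_wG^\circ\asymp1$.

Every partial derivative of $F_\theta$ is at most a polynomial times $e^\lambda$. For derivatives in $\theta$ alone, this follows by integrating with the displayed bound. The $j$th derivative of $\Phi^{-1}$ at $\Phi(t)$ is a polynomial in $t$ divided by $\phi(t)^j$. The chain rule then bounds all derivatives of $G^\circ$ polynomially. The right tail is treated in the same way with $1-F_\theta$, and bounded $w$ by compactness.

The marginal density of $t(Y)$ is a mixture over a compact set of $\theta$. Each of its derivatives is at most a polynomial times the density itself, and its logarithmic derivative is a weighted average of $\partial_w\lambda$. It is therefore regular, and $G^\dagger=\Phi^{-1}\circ F_{t(Y)}\in\mathcal S$. Take $G=G^\circ\circ(G^\dagger)^{-1}$.

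Finally, the Fisher information $\int|\partial_\theta\lambda|^2e^\lambda\,dw$ is bounded on compact sets. The family is thus Lipschitz in Hellinger distance on $[-mD,mD]^k$. Proj\-ecting $\theta$ onto this box gives Assumption 2. ∎

## E Proofs of Theorems 1–3

### E.1 Proof of Theorem 1

Let $c_0(u\mid x)$ be the conditional density of $\Phi(Z)$. Let $c_t$ be its average over the dyadic cells of side $2^{-t}$ in $(x,u)$, with respect to $P_X(dx)\,du$, and set $c_t=1$ on null cells. Martingale convergence and Fatou's lemma give
$$\int c_0\log(c_0/c_t)=I-\int c_t\log c_t\to0.$$

Fix $\eta>0$ and take $t$ large. Mix $c_t$ with a small multiple of the uniform density, and smooth it in $u$ by a narrow circular convolution. By bounded convergence, this yields a conditional density $\bar c$ with $\int c_0\log(c_0/\bar c)\le\eta$. It is positive and smooth in $u\in[0,1]$, and depends on $x$ only through a dyadic cell.

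Put $\bar p(z\mid x)=\phi(z)\bar c(\Phi(z)\mid x)$. Its finitely many sections are regular, so their transformations lie in some $\mathcal G_2(D)$ by Lemma D.2. One tree can number the cells. Apply Lemma 2 with $\bar L=1$, $\beta=2$ and $J=\lceil\sqrt n\rceil$. Then $K(\vartheta^*)\log n/n\to0$. By Lemma D.1(a) and (D.1),
$$\Delta_n(\vartheta^*)\le\eta+\mathbb E\log\frac{\bar c(\Phi(Z_1)\mid X_1)}{\bar c(\Phi(\widehat Z_1)\mid X_1)}+o(1)=\eta+o(1).$$
Also $h^2(p_*,p_0)\le2\eta+o(1)$. The constant in Lemma 1 does not depend on $\eta$, so $\limsup\mathcal R_n\le C\eta$ for every $\eta>0$. ∎

### E.2 Digits of the index

A nonlinear function of a forest need not be a small forest. We avoid such functions by expanding each leaf value in digits before summing over trees.

Let $n^{-\alpha}\le\delta<1$, fix an integer $M$, and put $Q=\lceil\delta^{-1/M}\rceil$. Let tree $j$ split the active covariates of $\theta_j$ dyadically until the cells have side at most $\delta^{1/\alpha}$. The resulting ensemble is in the support of the prior and satisfies $K(\mathcal E)\le C\ell_n\delta^{-q/\alpha}$.

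On each leaf of tree $j$, coordinate $a$ of $\theta_j$ is within $C\delta$ of
$$-D+2D\sum_{u=0}^{M-1}Q^{-u-1}e^j_{a,u},\qquad e^j_{a,u}\in\{0,\dots,Q-1\}.$$
Define
$$e_{a,u}(x)=\sum_{j=1}^me^j_{a,u}(x),\qquad v_{a,u}(x)=2DQ^{-u-1}e_{a,u}(x),\qquad\Theta(v)_a=-mD+\sum_uv_{a,u}.$$
Then
$$0\le v_{a,u}(x)\le2DmQ^{-u},\qquad|\Theta(v(x))-\theta(x)|\le C\delta.\tag{E.1}$$

For a set $S=\{i_0,i_1,\dots\}$ of pairs $(a,u)$, let $\iota_S=\sum_t(mQ)^te_{i_t}$. This is a forest on $\mathcal E$ with integer leaf values in $[0,(mQ)^{|S|}]$. Since $0\le e_i<mQ$, the value $\iota_S(x)$ determines $v_i(x)$ for every $i\in S$. In the tables below, unused entries are filled with the identity map.

### E.3 Proof of Theorem 2(i)

Take $\delta=\varepsilon_n^{1/\gamma}$, which is at least $n^{-\alpha}$ because $\alpha\gamma\kappa\ge1$. Take $M=1$ and let $S$ contain all $k$ pairs. The map $\bar G_x=G_{\Theta(v(x))}$ is selected by $\iota_S$, with $P\le C\varepsilon_n^{-k/\gamma}$. By Assumption 2 and (E.1), $h(\bar p,p_0)\le C\varepsilon_n$.

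Apply Lemma 2 with $\bar L=1$ and $J=\lceil\varepsilon_n^{-1/\beta}\rceil$. Then
$$K(\vartheta^*)\le\ell_n^C\big(\varepsilon_n^{-q/(\alpha\gamma)}+\varepsilon_n^{-k/\gamma-1/\beta}\big)\le\ell_n^C\,n\varepsilon_n^2.$$
Lemma D.1 gives $h^2(p_*,p_0)+\Delta_n(\vartheta^*)\le\ell_n^C(\varepsilon_n^2+n^{-(\beta\wedge1)})$. We have $\kappa\ge1$ and $\beta(2+\kappa)\ge3\beta+1\ge2$. Both $n^{-(\beta\wedge1)}$ and $n^{-3/4}$ are therefore at most $\varepsilon_n^2$, and Lemma 1 completes the proof. ∎

### E.4 Proof of the upper bound in Theorem 3

We factor the family into maps that each read only a few digits. This is a compositional version of Boolean sum interpolation (Gordon, 1971) and of multipartite lookup tables (de Dinechin and Tisserand, 2005).

Take $\delta=n^{-\alpha/(2\alpha+q)}$ and $M=10k$ in Section E.2. With $G$ from Lemma D.2, let $\Gamma(v)=G(\Theta(v),\cdot)\in\mathcal S$. By (E.1), $d_n(H_x,\Gamma(v(x)))\le\ell_n^C\delta$.

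**Light sets.** Call a set $S$ of pairs *light* if $\sum_{(a,u)\in S}u<M$. Subsets of light sets are light. If $S$ has $t$ elements, of which $t_a$ belong to coordinate $a$, then
$$\sum_{(a,u)\in S}u\ge\sum_a\frac{t_a(t_a-1)}2\ge\frac{t(t-k)}{2k}.$$
Light sets therefore have fewer than $5k=M/2$ elements. Their number $\bar L$ satisfies
$$\bar L\le e^M\prod_{u\ge0}(1+e^{-u})^k\le e^{12k}-1.$$
List them in any order as $S_1,\dots,S_{\bar L}$.

**Factorization.** Let $v_S$ be $v$ with the coordinates outside $S$ set to zero. Starting from $\Gamma_0=\mathrm{id}$, define
$$R_l(v)=\Gamma(v_{S_l})\circ\Gamma_{l-1}(v_{S_l})^{-1},\qquad\Gamma_l(v)=R_l(v)\circ\Gamma_{l-1}(v).$$
All these families belong to $\mathcal S$, and their definition does not involve $Q$.

We claim that $\Gamma_l(v)=\Gamma(v)$ whenever $v$ is supported in $S_j$ for some $j\le l$. For $j=l$ this holds by definition. For $j<l$, both $v$ and $v_{S_l}$ are supported in $S_j$. By induction, $\Gamma_{l-1}(v)=\Gamma(v)$ and $R_l(v)=\mathrm{id}$, which proves the claim.

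**Error.** Fix $|z|\le\ell_n$. Let $E(v)$ denote either $\Gamma-\Gamma_{\bar L}$ or $\log\partial_z\Gamma-\log\partial_z\Gamma_{\bar L}$, evaluated at $(v,z)$. By inclusion–exclusion,
$$E(v)=\sum_SE_S(v),\qquad E_S(v)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E(v_{S'}).$$
The claim shows that $E_S=0$ for light $S$. For any other $S$, the term $E_S(v)$ is the integral of the mixed derivative $(\prod_{i\in S}\partial_{v_i})E$ over $\prod_{i\in S}[0,v_i]$, with the other coordinates zero. By (E.1),
$$|E_S(v(x))|\le\ell_n^CQ^{-M}\le\ell_n^C\delta.$$
Consequently $d_n(H_x,\Gamma_{\bar L}(v(x)))\le\ell_n^C\delta$.

**Conclusion.** The factor $R_l(v(x))$ lies in a fixed class $\mathcal G_2(D')$. It is selected by the forest $\iota_{S_l}$, whose leaf values are at most $P=(mQ)^{M/2}\le C\delta^{-1/2}$. Lemma 2, with $\beta=2$ and $J=\lceil\delta^{-1/2}\rceil$, gives a $\vartheta^*$ with
$$\sup_xd_n(H_x,T_{\vartheta^*}(\cdot,x))\le\ell_n^C\delta,\qquad K(\vartheta^*)\le\ell_n^C(\delta^{-q/\alpha}+\delta^{-1})\le\ell_n^C\,n\delta^2.$$
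Apply Lemma D.1 with $\bar G_x=H_x$, and then Lemma 1. Since $\delta^2\ge n^{-2/3}$, we obtain $\mathcal R_n\le\ell_n^C\delta^2$. ∎

### E.5 The lower bounds

Let $P_X$ be uniform and $Y=Z$. We use Assouad's lemma (Tsybakov, 2009, Section 2.7.2) in the following form. Suppose that $2^M$ densities are obtained by switching on or off $M$ perturbations with disjoint supports. If each switch has squared Hellinger size of order $\delta^2/M$, and $\delta^2/M\le C/n$, then the minimax squared Hellinger risk is at least $c\delta^2$.

Let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. Let $\chi_d\ne0$ be smooth, with compact support in $(0,1)^d$, and odd under $x_1\mapsto1-x_1$.

*The family term.* Take $\theta(x)=(x_1,\dots,x_k)$, which satisfies Assumption 1 because $k\le mq$. With $J=\lfloor\delta^{-1/\beta}\rfloor$, $Q=\lfloor\delta^{-1/\gamma}\rfloor$ and $\omega_{j,i}\in\{0,1\}$, consider the densities
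$$\phi(z)+\delta\sum_{j=0}^{J-1}\ \sum_{i\in\{0,\dots,Q-1\}^k}\omega_{j,i}\,\psi(Jz-j)\,\chi_k(Q\theta-i).$$
For small $\delta$ they are positive, and their average over $x$ is $\phi$. They have bounded $C^\beta$ norm in $z$ and are uniformly $\gamma$-Hölder in $\theta$. Their transformations equal the identity outside $[0,1]$, and on $[0,1]$ the densities are bounded below. Assumption 2 thus holds for large $D$. Here $M=JQ^k$, so we may take $\delta=n^{-1/(2+k/\gamma+1/\beta)}$.

*The index term.* For a small $c$, fix the family
$$\phi(z)+c\,\mathrm{sgn}(\theta_1)\,|\tanh\theta_1|^\gamma\,\psi(z),$$
where $\theta_1$ here denotes the first coordinate of the parameter. This family satisfies Assumption 2. Let that coordinate of the index be
$$Q^{-\alpha}\sum_{i\in\{0,\dots,Q-1\}^q}\omega_i\,\chi_q\big(Q(x_1,\dots,x_q)-i\big),$$
and let the other coordinates vanish. Assumption 1 holds for large $D$, and by oddness the margin is $\phi$. Now $\delta=Q^{-\alpha\gamma}$ and $M=Q^q$, so we may take $\delta\asymp n^{-1/(2+q/(\alpha\gamma))}$.

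The two bounds prove Theorem 2(ii). For $\gamma=1$ the second family is regular, which proves the lower bound in Theorem 3. ∎

## F Proof of Theorem 4

For each $x$, the map from $U_0$ to $U_l$ is an absolutely continuous homeomorphism of the circle $\mathbb R/\mathbb Z$. Its derivative is the product in Step 3 of Algorithm 1, so $U_l$ is uniform under $\widehat P_l(\cdot\mid x)$. Let $c_l(u\mid x)$ be the true conditional density of $U_l$ for a new observation.

**Step 1: Each layer reduces the divergence.** Put $\mathcal K_l=\mathbb E'\log c_l(U_l\mid X)\ge0$. A change of variables gives
$$\mathcal K_0=I+\mathrm{KL}(F_Y\|F_0),\qquad\mathcal K_l=\mathcal K_{l-1}-\mathbb E'\log\frac{\pi_l(Z_l\mid X)}{\phi(Z_l)}.$$
If $\mathcal K_{l-1}$ is finite, then $Z_l$ has finite KL divergence from $\mathcal N(0,1)$, so $\mathbb E'Z_l^2<\infty$. Let $\mu_l(x)=\mathbb E'(Z_l\mid X=x)$. Taking $s=1$ and $f=\mu_l$ in the definition of $\varrho_l$ gives
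$$\mathcal K_l\le\mathcal K_{l-1}-\tfrac12\mathbb E'\mu_l(X)^2+\varrho_l.$$
Summing over $l$ yields
$$\sum_{l=1}^M\mathbb E'\mu_l(X)^2\le2\mathcal K_0+2\sum_{l=1}^M\varrho_l.\tag{F.1}$$

**Step 2: A random rotation exposes miscalibration.** Fix $x$ and everything that precedes $\xi_l$. Write $c=c_{l-1}(\cdot\mid x)$, $\psi=\Phi^{-1}$ and $E(u)=\int_0^uc-u$, and extend all three periodically. Then $\mu_l(x)=\int_0^1\psi(u+\xi_l)c(u)\,du$.

The function $\psi$ is odd about $1/2$, and $\psi'\ge\sqrt{2\pi}$ on $(0,1)$. For $j\ne0$, integration by parts bounds its Fourier coefficients by
$$|\hat\psi_j|=\frac1{2\pi|j|}\int_0^1\psi'(u)\{1-\cos(2\pi ju)\}\,du\ge\frac{\sqrt{2\pi}}{2\pi|j|}.$$
With $\bar E=\int_0^1E$, Parseval's identity gives
$$\mathbb E_{\xi_l}\mu_l(x)^2=\sum_{j\ne0}|\hat\psi_j|^2|\hat c_j|^2\ge2\pi\int_0^1(E-\bar E)^2\,du.$$

Let $R=\max E-\min E$. Intervals of $Y$ correspond to arcs of $U_{l-1}$, so $V_{l-1}(x)\le R$. Since $-E'\le1$, integration along the arc from a maximizer of $E$ to a minimizer gives
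$$\int_0^1(E-\bar E)^2\,du\ge\int_{\text{arc}}(E-\bar E)^2(-E')\,du=\int_{\min E}^{\max E}(t-\bar E)^2\,dt\ge\frac{R^3}{12}.$$
Thus $\mathbb E_{\xi_l}\mu_l(x)^2\ge(\pi/6)V_{l-1}(x)^3$. Taking expectations in (F.1) proves the inequality of the theorem.

If $F_0=F_Y$ and every $\varrho_l=0$, then $\sum_lV_l(X)^3$ has finite expectation. Its terms therefore tend to zero almost surely. ∎
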